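\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algtext*{EndFor}
\algtext*{EndIf}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ty}{\tilde{\boldsymbol{y}}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\UB}{U\!B}
\newcommand{\LB}{L\!B}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\allowdisplaybreaks

\title{The Smoothed Query Complexity of 0-1 Integer Programs with Unknown Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smoothed 0-1 Programs with Unknown Knapsack Constraints}
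\institute{}
\maketitle

\begin{abstract}
We study 0-1 programs with $m$ unknown knapsack constraints on $n$ items each, where a membership oracle for each constraint tells whether any given set of items fits. Messana, Chen, Lodi and Ceselli showed that exponentially many oracle calls can be necessary. In their experiments, optimal solutions were often found but much less often proved optimal. We analyze the problem when the weights in $[0,1]$ are independent and have unimodal densities bounded by $\phi$, while the objective and the known constraints are arbitrary and fixed in advance. We assume that every capacity is at least $k$ away from both zero and the total weight, where $k$ exceeds a constant times $\phi+\log(mn)$. We prove that $O(n\log(mn))\cdot\exp(O(\phi^2/k))$ calls per oracle suffice, with high probability, to find an exact optimum and to close the primal-dual gap. The algorithm samples near the current surrogate hyperplane and works with any consistent linear separator. Two lower bounds show that the exponent $\phi^2/k$ and the factor $n\log n$ cannot be improved. For $m\le n$ and $\omega(\log n)\le k\le n/5$, polynomially many calls suffice if and only if $\phi=O(\sqrt{k\log n})$. For $m\le n$, $k=n/8$ and $\phi=O(\sqrt n)$, a certified optimum costs $\Theta(n\log n)$ calls per oracle.

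\keywords{Combinatorial optimization \and Oracle-based optimization \and Active learning \and Smoothed analysis.}
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

An integer programming solver needs its constraints in explicit form. In some applications, a constraint can only be tested: one tries an allocation and observes whether a resource is overloaded. Messana, Chen, Lodi and Ceselli \cite{messana} modeled this situation by the problem
\begin{subequations}
\label{model:main}
\begin{align}
\max~ & z(\bx) \\
\text{s.t.}~ & \sum_{j=1}^n w_{ij}\, x_{ij} \le b_i, & i\in I:=\{1,\dots,m\}, \label{constr:hidden}\\
& \bx\in X\subseteq\{0,1\}^{m\times n}.
\end{align}
\end{subequations}
The set $X$ and the objective $z$ are known. The weights $w_{ij}\in[0,1]$ and the capacities $b_i>0$ are not. For each $i\in I$, a \emph{membership oracle} receives a sub-solution $\bchi\in\{0,1\}^n$, accepts it if $\bw_i\cdot\bchi\le b_i$, and rejects it otherwise. In \cite{messana}, constraint $i$ is divided by $b_i$, the objective is linear, and $\bchi$ must lie in the projection of $X$ on block $i$. We allow any objective and any $\bchi\in\{0,1\}^n$. The two oracle models coincide for the knapsack and generalized assignment problems, and Remark~\ref{rem:domain} shows that our result fails for general $X$ under the restricted oracle.

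Messana et al.\ prove that Problem~\eqref{model:main} can require exponentially many calls. They also propose a framework, Interactive Sampling-Enhanced Optimization (ISEO), which fits surrogate constraints to the labeled points, samples near the surrogate hyperplanes, and maintains a primal and a dual bound. It converges finitely, but no rate is known. Their best variant finds the optimum of all 30 uncorrelated knapsack instances in their tests, and yet ends with an average gap above 37\%. Two questions arise. Can typical instances be solved \emph{exactly} with few calls? And can few calls also \emph{prove} optimality?

We answer both questions in a smoothed model \cite{spielman,winners}. An instance is \emph{$\phi$-smooth} if $X$, $z$ and the capacities are fixed first, and the weights are then drawn independently, each from its own unimodal density on $[0,1]$ bounded by $\phi\ge1$. For example, an adversary may choose an interval of length $1/\phi$ for each weight, from which that weight is drawn uniformly. An instance is \emph{$k$-balanced} if
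\[
k\le b_i\le \sum_{j=1}^n w_{ij}-k\qquad\text{for every } i\in I .
\]
Thus any $k$ items fit, and leaving out fewer than $k$ items never gives a set that fits. Uniform weights with capacities $\alpha n$, for a fixed $\alpha\in(0,1/2)$, have $\phi=1$ and, with high probability, $k=\Theta(n)$.

Our main result, Theorem~\ref{thm:upper}, concerns $\phi$-smooth, $k$-balanced instances with $k\ge C(\phi+\log(mn))$. It states that
\[
O\bigl(n\log(mn)\bigr)\cdot \exp\bigl(O(\phi^2/k)\bigr)
\]
calls per oracle make the primal and dual bounds of ISEO equal, with high probability. No structure is required of $X$ or $z$. The calls are chosen without looking at them, except for a final check of the returned solution.

We complement this with two lower bounds. For $6\phi\le k\le n/5$, merely finding the optimum of a plain knapsack problem can take $\exp(\Omega(\phi^2/k))$ calls (Theorem~\ref{thm:exp}). For uniform weights, proving optimality can take $\Omega(n\log n)$ calls (Theorem~\ref{thm:nlogn}). In particular, the smoothed problem has a threshold. When $m\le n$ and $k=n/8$, perturbations of width $n^{-1/2}$ already reduce the number of calls from exponential to $\Theta(n\log n)$, while perturbations of width $o((n\log n)^{-1/2})$ leave it superpolynomial.

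Section~\ref{sec:Background} reviews related work. Section~\ref{sec:Algorithm} presents the algorithm and its guarantee, Section~\ref{sec:Lower} presents the lower bounds, and Section~\ref{sec:Conclusions} concludes. The proofs are in Appendix~\ref{sec:Proofs}.

\section{Background and Literature Review}
\label{sec:Background}

Our analysis draws on smoothed analysis, active learning and the theory of random subset sums.

\subsection{Oracle-Based Optimization and Smoothed Analysis}

For well-bounded convex bodies, membership oracles allow optimization in polynomial time \cite{gls}. Those methods query fractional points, which Problem~\eqref{model:main} does not permit. Cohen-Addad et al.\ \cite{comparison} optimize an unknown linear \emph{objective} over any 0-1 set with $\tilde O(n^2)$ comparisons, and Barat et al.\ \cite{barat} study packing linear programs with comparison oracles. A membership oracle compares a sum only with one fixed capacity, and the lower bound of \cite{messana} rules out a worst-case result of that kind. We know of no earlier polynomial bound on the number of calls needed to solve Problem~\eqref{model:main} exactly in a random or smoothed model.

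Smoothed analysis was introduced by Spielman and Teng \cite{spielman}. Beier and V\"ocking \cite{winners} showed that the optimum of a 0-1 program with smoothed constraints is determined, with high probability, by logarithmically many bits of each coefficient. We use this fact, with the short argument of \cite{pareto}. When the weights are given, those bits can be read, and the knapsack problem is solvable in expected time polynomial in $n$ and $\phi$ \cite{pareto}. Our task is to extract and certify the bits through the oracle. Theorem~\ref{thm:exp} shows that a cost polynomial in $n$ and $\phi$ is then impossible.

\subsection{Active Learning of Halfspaces}

Halfspaces can be learned with nearly optimal query counts if arbitrary real points may be queried \cite{hopkins}. Without this freedom the problem is hard in general; Black et al.\ \cite{black} treat normal vectors from a known finite list. On the Boolean cube, exact learning with integer weights up to $t$ takes $n^{\Theta(t)}$ queries \cite{abboud,abasi}.

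The sampling rule that we use is the margin-based rule of Balcan, Broder and Zhang \cite{bbz}. Balcan and Long \cite{balcanlong} analyzed it for log-concave distributions, and our induction over rounds follows theirs. Their analysis rests on the fact that two hyperplanes at angle $r$ disagree on an $\Omega(r)$ fraction of the points. This is false on the cube, where the hard instances of \cite{messana} disagree on a single point. The central limit theorem does not supply it either, because we need angles far below its error term.

Our main technical result, Lemma~\ref{lem:wedge}, restores this property around a smoothed hyperplane. It holds in all directions at once and down to exponentially small angles. The Fourier estimates in its proof follow Hal\'asz \cite{halasz} and Rudelson and Vershynin \cite{rv}, who relate the concentration of subset sums to approximate common divisors of the weights. That subset sums of uniform random numbers are exponentially dense goes back to Lueker \cite{lueker}. In our setting the subset sums may still cluster near a lattice. We therefore need lower bounds on the probability of landing between the clusters, jointly with a second linear form. Clipping the large coordinates of that form is an idea familiar from the tail estimates of Montgomery-Smith \cite{montgomery}.

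\section{Interactive Optimization with Band Sampling}
\label{sec:Algorithm}

We first recall the bounds used by ISEO. The closed \emph{version space} of constraint $i$ is
\[
V_i=\{\bom\in\mathbb{R}^n_{\ge0} \mid \bom\cdot\bchi\le1 \text{ for all accepted }\bchi,\ \ \bom\cdot\bchi\ge1\text{ for all rejected }\bchi\}.
\]
It contains $\bw_i/b_i$. The primal bound $\LB$ is the best value of a point of $X$ whose sub-solutions have all been accepted. The dual bound is
\[
\UB=\max\{z(\bx)\mid \bx\in X,\ \ \bom_i\in V_i \text{ and } \bom_i\cdot\bx_i\le1 \text{ for } i\in I\},
\]
with $\max\emptyset=-\infty$. The bounding model of \cite{messana} has additional valid constraints, which can only lower this value. We say that the answers \emph{certify} a solution if it is optimal for all weights and capacities consistent with them. If $\UB=\LB$, the answers certify the incumbent, or prove infeasibility when both values are $-\infty$.

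\medskip\noindent
{\bf Groups.} Fix one constraint and drop the index $i$. Write $w(A)=\sum_{j\in A}w_j$, and let $W$ be the total weight. A random subset of all items is usually far from the capacity, so we work inside groups of items for which it is close.

Find the longest accepted prefix of $1,\dots,n$, and query its complement. If the complement is rejected, we use \emph{direct mode}: we put $b^*=b$ and call a set \emph{light} if it is accepted. Otherwise we use \emph{complemented mode}: we put $b^*=W-b$ and call a set light if its complement is rejected. In both modes, one call decides whether $A$ is light. Light sets have $w(A)\le b^*$, and the other sets have $w(A)\ge b^*$.

Arrange the items on a cycle. From the current position, take the longest light arc, and then the longest light arc that follows it and is disjoint from it. Their union is a \emph{group}. Start the next group where this one ends, and stop when every item is covered. The group sizes sum to less than $2n$, and the construction takes $O(n)$ calls.

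For a group $G$ with $d$ items, a vector $\by\in\{-1,1\}^G$ encodes the set $A=\{j\in G\mid y_j=1\}$. Define
\begin{equation}
\label{eq:hom}
\theta=2b^*-w(G),\qquad \ba=(\bw_G,\theta),\qquad \ty=(\by,-1).
\end{equation}
Then $\ba\cdot\ty=2(w(A)-b^*)$. Label $\by$ with $\ell(\by)=-1$ if $A$ is light, and with $\ell(\by)=1$ otherwise. The unknown vector $\ba$ lies in the convex cone
\[
K_G=\{\ba'\in\mathbb{R}^{d+1}\mid \ell(\by)\,\ba'\cdot\ty\ge0\text{ for all labeled }\by\}.
\]

Algorithm~\ref{alg:band} shrinks these cones. It consists of the separation, sampling, optimization and bounding steps of ISEO, with sampling done in batches and the last two steps done once. Here $C_*$ is a sufficiently large absolute constant, and $\|\cdot\|$ is the Euclidean norm.

\begin{algorithm}[t]
\caption{Interactive optimization with band sampling}
\label{alg:band}
\begin{algorithmic}[1]
\State \textbf{Input:} $X$, $z$, parameters $\phi$ and $k$, failure probability $p$
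\State $\Delta\gets p/(4mn\phi)$; \ $R\gets\lceil\log_2(12n^2/\Delta)\rceil$; \ $\kappa\gets\exp(C_*(1+\phi^2/k))$
\For{$i\in I$}
  \State Build the groups; give up if a group has fewer than $k$ items \label{line:first}
  \For{each group $G$ and each round $s=0,\dots,R$}
     \State $Y\gets\{-1,1\}^G$
     \If{$s\ge1$}
        \State $\hat\ba\gets$ any unit vector of $K_G$ \Comment{Linear separation}
        \State $Y\gets\{\by\in Y\mid |\hat\ba\cdot\ty|\le\kappa 2^{-s}\}$
     \EndIf
     \State Label $\lceil\kappa^4|G|\rceil$ independent uniform points of $Y$, if $Y\ne\emptyset$ \Comment{Sampling} \label{line:last}
  \EndFor
  \State $\hat\bw_i\gets$ any point of $V_i$
\EndFor
\State $\hat\bx\gets$ lexicographically first maximizer of $z$ on $\{\bx\in X\mid\hat\bw_i\cdot\bx_i\le1,\ i\in I\}$
\State If $\hat\bx$ exists, submit each $\hat\bx_i$ to oracle $i$
\State \textbf{return} the incumbent, $\LB$ and $\UB$
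\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\phi\ge1$, $0<p\le1/2$ and $C(\phi+\ln(mn/p))\le k\le n$. Algorithm~\ref{alg:band} calls each oracle at most
\[
C\,n\ln(mn/p)\,\exp(C\phi^2/k)
\]
times. For every $\phi$-smooth instance, the probability that the instance is $k$-balanced and the algorithm does not end with $\UB=\LB$ is at most $p$.
\end{theorem}

The probability is over the weights and the samples. The theorem follows from a statement about the entire version space, which is why it controls the dual bound and holds for every choice of separator.

\begin{proposition}
\label{prop:version}
Consider one constraint with $\phi$-smooth weights $\bw$ and capacity $b$. Run lines \ref{line:first}--\ref{line:last} with any $\Delta\in(0,1/2]$ such that $k\ge C(\phi+\ln(n/\Delta))$, where $C$ is a large absolute constant. The following holds with probability at least $1-e^{-k/2}$. If the constraint is $k$-balanced, then the algorithm does not give up, and for every $\bom$ in the final version space there is $\lambda>0$ such that
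\[
\bigl|\lambda(\bom\cdot\bchi-1)-(\bw\cdot\bchi-b)\bigr|\le\Delta\qquad\text{for all }\bchi\in\{0,1\}^n .
\]
\end{proposition}

The queries are easy to generate. The separation step is linear programming. The proof shows that, as long as the earlier rounds have succeeded, $Y$ contains at least a $2^{-s}/(2\kappa)$ fraction of the cube. Rejection sampling then takes expected time polynomial in $m$, $n$, $1/p$ and $\kappa$. Only the final optimization and bounding steps depend on the difficulty of $X$.

\subsection{Regular Weights and the Geometry of the Band}
\label{subsec:regular}

The proof of Proposition~\ref{prop:version} uses the randomness of the weights only through a deterministic property. Let $\gamma$ and $c_1$ be small absolute constants and $C_0$ a large one, as fixed in Appendix~\ref{sec:Proofs}. Throughout this subsection,
\begin{equation}
\label{eq:params}
\frac{C_0}{d}\le\delta\le\frac1{\sqrt d},\qquad M=\frac1{d\delta^2}\ge1,\qquad \eta=e^{-c_1d}.
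\end{equation}
We will take $\delta=1/\max(\phi,\sqrt d)$, so that $M=\max(1,\phi^2/d)$.

\begin{definition}
A vector $\bw\in[0,1]^d$ is \emph{$\delta$-regular} if every set of at least $d/100$ indices contains
\begin{enumerate}
\item[(R1)] two indices $j,l$ with $\gamma\delta\le|w_j-w_l|\le\delta$, and
\item[(R2)] for each $g\in[e^{-d},\delta]$, an index $j$ with $\dist(w_j,g\mathbb{Z})\ge\gamma g$.
\end{enumerate}
\end{definition}

Condition (R1) provides many exchanges of two items that change a sum slightly. Condition (R2) excludes small approximate common divisors.

\begin{lemma}
\label{lem:regular}
Independent weights with unimodal densities on $[0,1]$ bounded by $1/\delta$ are $\delta$-regular with probability at least $1-e^{-d}$.
\end{lemma}

In the next two lemmas, $\bw$ is fixed and $\by$ is uniform on $\{-1,1\}^d$. The letter $C$ denotes absolute constants. For a set $B$ of indices, let $S_B=\sum_{j\in B}w_jy_j$ and $\sigma_B=\max(1,\|\bw_B\|)$.

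\begin{lemma}
\label{lem:sums}
Let $\bw$ be $\delta$-regular, let $|B|\ge d/2$, and let $J$ be an interval of length $|J|\ge\eta$.
\begin{enumerate}
\item[(i)] If $\bu\in\mathbb{R}^B$, $\|\bu\|\le1$ and $\tau\ge0$, then
\[
\Pr(S_B\in J,\ |\bu\cdot\by_B|\ge\tau)\le CMe^{-\tau^2/8}\,|J|/\sigma_B .
\]
\item[(ii)] If $J\subseteq[-70\sigma_B,70\sigma_B]$, then $\Pr(S_B\in J)\ge e^{-CM}|J|/\sigma_B$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:wedge}
Let $\bw$ be $\delta$-regular, $\theta\in[0,2]$, $\ba=(\bw,\theta)$ and $\bar\ba=\ba/\|\ba\|$. Let $\kappa_0=e^{CM}$ with $C$ large enough. For every unit vector $\bv\perp\ba$ and every $r\ge\sqrt\eta$:
\begin{enumerate}
\item[(i)] $\Pr(|\bar\ba\cdot\ty|\le r,\ |\bv\cdot\ty|\ge\tau)\le\kappa_0\,r\,e^{-\tau^2/32}$ for all $\tau\ge0$;
\item[(ii)] if $r\le1$, then
$\Pr\bigl(|\bar\ba\cdot\ty|\le r,\ (\bar\ba\cdot\ty)\,((\bar\ba+r\bv)\cdot\ty)<0\bigr)\ge r/\kappa_0$.
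\end{enumerate}
\end{lemma}

Part (ii) says that every rotation of the hyperplane by about $r$ misclassifies many points. Part (i) says that the band containing most of these points is not much larger. One batch of labels therefore rules out all such rotations, and the angular radius of $K_G$ halves in each round.

\section{Lower Bounds}
\label{sec:Lower}

The results of this section hold for all randomized algorithms, with unlimited computation and full knowledge of the distribution of the weights. The first one perturbs the cardinality constraint that underlies the worst-case bound of \cite{messana}.

\begin{theorem}
\label{thm:exp}
Let $\phi\ge5$ and $6\phi\le k\le n/5$. There is a $\phi$-smooth instance with $m=1$, $X=\{0,1\}^n$ and $z(\bx)=\sum_jx_j$ that is always $k$-balanced, and on which any algorithm making at most $Q$ calls returns an optimal solution with probability at most
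\[
(Q+1)\,e^{-\phi^2/(24k)}+e^{-k/72}.
\]
\end{theorem}

The second bound concerns certification. An optimal solution of the instance below is described by $n$ bits, but proving its optimality takes more answers than that.

\begin{theorem}
\label{thm:nlogn}
There is an absolute constant $C$ such that the following holds. For all large $n$ there are a set $X$ and a linear objective with $m=2$ such that, for $b_1=b_2=n/8$ and independent uniform weights in $[0,1]$, any algorithm making at most $\frac14n\log_2n-Cn$ calls to the first oracle certifies a solution with probability $o(1)$.
\end{theorem}

Let $Q^*(n,\phi,k)$ be the least number of calls per oracle with which some algorithm achieves the following: on every $\phi$-smooth instance with $m\le n$, the probability that the instance is $k$-balanced and the algorithm certifies neither an optimum nor infeasibility is at most $1/3$.

\begin{corollary}
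\label{cor:threshold}
Let $\phi\ge1$ and $k$ be functions of $n$.
\begin{enumerate}
\item[(i)] If $\phi=O(\sqrt n)$, then $Q^*(n,\phi,n/8)=\Theta(n\log n)$.
\item[(ii)] If $k/\log n\to\infty$ and $k\le n/5$, then $Q^*(n,\phi,k)$ is bounded by a polynomial in $n$ if and only if $\phi=O(\sqrt{k\log n})$.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem:domain}
Theorem~\ref{thm:upper} fails for general $X$ if only points of $X$ may be queried. Take $m=1$, $n$ even, uniform weights, $b=n/5$ and unit values, and let $X$ consist of the empty set and all sets of $n/2$ items. By Hoeffding's inequality, a fixed set of $n/2$ items is feasible with probability at most $e^{-n/100}$. Finding a feasible one therefore takes exponentially many calls. One exists with high probability, because pairing the items and taking the lighter one of each pair gives expected weight $n/6$.
\end{remark}

\section{Conclusions}
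\label{sec:Conclusions}

For smoothed weights and balanced capacities, the cost of solving Problem~\eqref{model:main} exactly is governed by the ratio $\phi^2/k$. When this ratio is bounded and $k$ is at least a large multiple of $\log(mn)$, a logarithmic number of calls per unknown coefficient gives both an optimal solution and a proof of optimality, whatever the known part of the model is. In this regime, the bounding model of \cite{messana} is strong enough, provided that the labeled points are spread at random along the surrogate hyperplane.

Our constants are large, and the results make no numerical prediction for the instance sizes tested in \cite{messana}. They do not cover the deterministic sampling rules used there, capacities below logarithmic size, or exact optimization when the values depend on the weights. It also remains open whether \emph{finding} an optimum for uniform weights, without certifying it, can require $\Omega(n\log n)$ calls.

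\appendix

\section{Proofs}
\label{sec:Proofs}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The named constants are chosen in the order $\gamma,C_1,c_0,c_1,C_2,C_0,C_*$. By \eqref{eq:params} we have $d\ge C_0^2$, so $d$ and $d\delta$ may be assumed larger than any constant chosen before $C_0$.

Besides the inequalities of Chebyshev and Hoeffding, we use two standard results.

\emph{Berry--Esseen theorem} \cite{shevtsova}. Let $S$ be a sum of independent variables, each within $\rho$ of its mean, and let $s>0$ be the standard deviation of $S$. The distribution function of $S$ differs by at most $\rho/s$ from that of the normal law with the same mean and variance.

\emph{$\varepsilon$-net theorem} \cite{blumer}. For a set family of VC dimension $D$, a sample of $C(D\ln(2/\varepsilon)+\ln(1/\beta))/\varepsilon$ independent points meets every member of probability at least $\varepsilon$, except with probability $\beta$.

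We need the following consequence of the first result. Put $\sigma=\max(\rho,s)$.
\begin{quote}
(BE) There is an absolute constant $C_1$ such that every interval of length $C_1\rho$ whose midpoint is within $140\sigma$ of $\mathbb{E}S$ contains $S$ with probability at least $\rho/(2\sigma)$.
\end{quote}
To see this, let $3/H$ be the standard normal density at $141$, and take $C_1=284H$. If $s\le H\rho$, the interval contains all points at distance less than $2H\rho$ from the mean, and Chebyshev's inequality gives probability at least $3/4$. Otherwise, the concentric interval of length $H\rho$ has normal mass at least $3\rho/s$, and hence probability at least $\rho/s$.

\medskip
Lemma~\ref{lem:regular} states that smoothed weights are regular.

\begin{proof}[Lemma~\ref{lem:regular}]
Let $g\le\delta$, and suppose that a set $E$ meets each cell $[hg,(h+1)g)$, $h\in\mathbb{Z}$, in measure at most $\varepsilon g$. Then
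\begin{equation}
\label{eq:unimodal}
\Pr(w_j\in E)\le3\varepsilon .
\end{equation}
Indeed, each superlevel set of the density is an interval. If its length is $l$, it meets $E$ in measure at most $\varepsilon(l+2g)$. Integrating over the levels from $0$ to $1/\delta$ gives \eqref{eq:unimodal}.

Suppose that a set of at least $d/100$ indices violates (R1). At most $2/\delta\le d/200$ cells of length $\delta$ cover $[0,1]$. Choose one representative of the set in each cell that it occupies. Each of the other members, of which there are at least $d/200$, is within $\gamma\delta$ of the representative in its cell. There are at most $3^d$ choices of the set and its representatives. Conditioning on the weights of the representatives and using \eqref{eq:unimodal}, we see that (R1) fails with probability at most $3^d(6\gamma)^{d/200}$.

Suppose that (R2) fails for some $g$. Round $1/g$ down to a point $t$ of $1/\delta+\gamma\mathbb{Z}$. Then at least $d/100$ indices satisfy $\dist(tw_j,\mathbb{Z})<2\gamma$. There are at most $2e^d/\gamma$ values of $t$, so by \eqref{eq:unimodal} this has probability at most $(2e^d/\gamma)\,2^d(12\gamma)^{d/100}$. For a small absolute $\gamma$ and $d\ge200$, the two bounds sum to at most $e^{-d}$. \qed
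\end{proof}

Lemma~\ref{lem:sums} bounds the distribution of subset sums from above and from below at exponentially fine scales.

\begin{proof}[Lemma~\ref{lem:sums}]
\emph{Fourier estimates.} Let $A$ be any set of at least $d/7$ indices, and put
\[
D(t)=\Bigl(\sum_{j\in A}\dist(tw_j,\pi\mathbb{Z})^2\Bigr)^{1/2}.
\]
The characteristic function of $S_A$ is $\prod_{j\in A}\cos(tw_j)$, and its modulus is at most $e^{-D(t)^2/2}$. For $\pi/\delta\le|t|\le\pi e^d$, condition (R2) shows that all but $d/100$ of the distances are at least $\pi\gamma$. For $0<|t|<\pi/\delta$, apply this to $qt$, where $q=\lceil\pi/(\delta|t|)\rceil$. All but $d/100$ of the distances at $t$ are then at least $\pi\gamma/q\ge\gamma\delta|t|/2$. Hence
\begin{equation}
\label{eq:decay}
D(t)^2\ge c\,d\min(1,\delta^2t^2)=c\min(d,t^2/M)\qquad\text{for }|t|\le e^d .
\end{equation}

Let $\xi$ be the sum of two uniform variables on $[-\eta/8,\eta/8]$, independent of each other and of $\by$. Its characteristic function is at most $64/(\eta t)^2$ in modulus. Let $f_A$ be the density of $S_A+\xi$ and $\hat f_A$ its characteristic function. Let $c_0\in(0,1]$ be the constant fixed in the last step below. Splitting the integral at $|t|=\eta^{-3}$ gives
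\begin{equation}
\label{eq:high}
\int_{|t|\ge c_0/\delta}|\hat f_A(t)|\,dt\le2\eta^{-3}e^{-cc_0^2d}+128\eta\le130\eta ,
\end{equation}
provided that $c_1$ is small enough in terms of $c_0$.

The function $D$ is even and subadditive, and $D(t)=|t|\,\|\bw_A\|$ for $|t|\le1$. If $t^*$ minimizes $D$ on a unit interval, then $2D(t)\ge D(t-t^*)=|t-t^*|\,\|\bw_A\|$ on that interval. So the integral of $e^{-D^2/4}$ over any unit interval is at most $C/\sigma_A$. We bound the other factor $e^{-D^2/4}$ by \eqref{eq:decay}. Fourier inversion and \eqref{eq:high} give
\[
\|f_A\|_\infty\le\frac{C}{\sigma_A}\sum_{h\ge0}e^{-ch^2/M}+130\eta\le\frac{CM}{\sigma_A}.
\]
Since $|\xi|\le\eta/4$, it follows that
\begin{equation}
\label{eq:smallball}
\Pr(S_A\in J)\le CM|J|/\sigma_A\qquad\text{whenever }|J|\ge\eta .
\end{equation}

\emph{Part (i).} Sort $B$ by weight and assign its elements alternately to two halves. Each half $A$ has at least $d/7$ elements and $\|\bw_A\|^2\ge(\|\bw_B\|^2-1)/2$, so $\sigma_A\ge\sigma_B/2$. If $|\bu\cdot\by_B|\ge\tau$, one half contributes at least $\tau/2$ in absolute value. For each half, this has probability at most $2e^{-\tau^2/8}$. Condition on the signs in that half and apply \eqref{eq:smallball} to the other half.

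\emph{Part (ii).} Let $B_0$ contain the $\lceil|B|/3\rceil$ heaviest elements of $B$, so that $\sigma_{B_0}\ge\sigma_B/\sqrt3$. Split the rest into sets $B_1$ and $B_2$ of size at least $d/7$. The three sets will bring the sum to within $O(1)$, $O(\delta)$ and $O(\eta)$ of the target, respectively. Put $l=2C_1\delta\le1$. We first show that
\begin{equation}
\label{eq:medium}
\Pr(S_{B_0}+S_{B_1}\in J')\ge e^{-CM}\,l/\sigma_B
\end{equation}
for every interval $J'$ of length $l$ whose midpoint $x$ satisfies $|x|\le75\sigma_B$.

By (R1), we can greedily choose at least $d/20$ disjoint pairs in $B_1$ with weight differences in $[\gamma\delta,\delta]$. Condition on the product of the two signs in each pair. With probability at least $1/2$, at least $d/40$ pairs have opposite signs. These pairs contribute $Z=\sum_hg_h\epsilon_h$, where $g_h\in[\gamma\delta,\delta]$ and the $\epsilon_h$ are independent uniform signs. The remainder $Z'=S_{B_1}-Z$ is independent of $Z$, with mean zero and variance at most $2\sigma_B^2$. So $|Z'|\le2\sigma_B$ with probability at least $1/2$. In that case $|x-Z'|\le140\sigma_{B_0}$. By (BE) with $\rho=1$, the residual $x'=x-Z'-S_{B_0}$ then satisfies $|x'|\le C_1$ with probability at least $1/(2\sigma_B)$.

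Fix such an $x'$. Tilt the law of $Z$ by the factor $e^{\lambda Z}/\mathbb{E}e^{\lambda Z}$, with $\lambda$ chosen so that the new mean $\sum_hg_h\tanh(\lambda g_h)$ equals $x'$. This is possible because $\sum_hg_h\ge\gamma d\delta/40\ge2C_1$. Moreover,
\[
\tanh(|\lambda|\gamma\delta)\le\frac{40C_1}{\gamma d\delta}\le\frac12,\qquad\text{so}\qquad|\lambda|\le\frac{80C_1}{\gamma^2d\delta^2}=CM .
\]
Under the tilted law, the summands are independent and within $2\delta$ of their means, and the variance is at most $d\delta^2\le1$. By (BE), the interval of length $l$ centered at $x'$ has tilted probability at least $\delta$. On that interval, the original law is at least $e^{-|\lambda|(C_1+1)}$ times the tilted law, because $\mathbb{E}e^{\lambda Z}\ge1$. Multiplying the probabilities proves \eqref{eq:medium}.

Finally, let $f=f_{B_2}$. Fix a Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Let $f_0$ be the convolution of $f$ with $x\mapsto t_0\psi(t_0x)$, where $t_0=c_0/\delta$. By \eqref{eq:high}, $\|f-f_0\|_\infty\le130\eta$. Also $l\,\|f_0'\|_1\le2C_1c_0\|\psi'\|_1$, and we choose $c_0$ to make this at most $1/9$.

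Cover $[-3\sigma_B,3\sigma_B]$ by disjoint cells $P$ of length $l$ inside $[-4\sigma_B,4\sigma_B]$. By Chebyshev's inequality, they carry $f$-mass at least $7/9$. The oscillation of $f$ on $P$ is at most $\int_P|f_0'|+2\|f-f_0\|_\infty$. Therefore
\[
\sum_Pl\,\inf_Pf\ge\frac79-\frac19-16\sigma_B\cdot130\eta\ge\frac12 .
\]
For $|x|\le70\sigma_B$, inequality \eqref{eq:medium} now gives
\[
f_B(x)=\mathbb{E}f(x-S_{B_0}-S_{B_1})\ge\sum_P\Pr(S_{B_0}+S_{B_1}\in x-P)\inf_Pf\ge\frac{e^{-CM}}{2\sigma_B}.
\]
If $S_B+\xi$ lies in the open middle half of $J$, then $S_B\in J$. This proves (ii). \qed
\end{proof}

Lemma~\ref{lem:wedge} requires control of two linear forms at once. We bias the signs so that the second form becomes large while the mean of the first stays at zero.

\begin{proof}[Lemma~\ref{lem:wedge}]
Write $\bv=(\bu,u_0)$ and $\sigma=\max(1,\|\bw\|)$. By (R1), all but $d/100$ of the weights are at least $\gamma\delta$. Hence $\|\bw\|\ge c/\sqrt M$, and
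\begin{equation}
\label{eq:norm}
c\sigma/\sqrt M\le\|\ba\|\le3\sigma .
\end{equation}

\emph{Part (i).} The first condition confines $\bw\cdot\by$ to an interval of length $2r\|\ba\|\ge\eta$. For $\tau\ge2$, the second implies $|\bu\cdot\by|\ge\tau/2$, and for $\tau<2$ we ignore it. Now apply Lemma~\ref{lem:sums}(i) and \eqref{eq:norm}.

\emph{Part (ii): choice of the bias.} Let $L=\sqrt{C_2M}$, with $C_2\ge100$ fixed below. Since $M\le d/C_0^2$, we have $10\le L\le\sqrt d/20$. Consider the polytope
\[
\Pi=\{\bmu\in[-1,1]^d\mid\bw\cdot\bmu=0\}.
\]
Assume for now that $\bu\cdot\bmu$ has a unique maximizer on $\Pi$. It is a vertex, so at least $d-1$ of its coordinates are $\pm1$, and its norm exceeds $L$. The Euclidean projection of $\lambda\bu$ on $\Pi$ is continuous in $\lambda$, equals $\boldsymbol0$ at $\lambda=0$, and tends to that vertex as $\lambda\to\infty$. Choose $\lambda>0$ so that the projection $\bmu$ has $\|\bmu\|=L$. By the optimality conditions, there is $\beta\in\mathbb{R}$ such that $\bmu$ is obtained from $\bzeta=\lambda\bu-\beta\bw$ by clipping every coordinate to $[-1,1]$.

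Put $\nu^2=\max\bigl(1,\sum_jw_j^2(1-|\mu_j|)\bigr)$. We claim that every interval $J\subseteq[-3\nu,3\nu]$ with $|J|\ge\eta$ satisfies
\begin{equation}
\label{eq:joint}
\Pr(\bw\cdot\by\in J,\ \bzeta\cdot\by\ge\|\bzeta\|)\ge e^{-CM}|J|/\sigma .
\end{equation}
By the symmetry $\by\mapsto-\by$, the same bound then holds with $\bzeta\cdot\by\le-\|\bzeta\|$.

\emph{Proof of \eqref{eq:joint}.} Let $\Pr_{\bmu}$ be the product law on $\{-1,1\}^d$ with mean $\bmu$. To generate it, put each $j$ in a set $F$ independently with probability $|\mu_j|$, set $y_j=\operatorname{sign}\mu_j$ on $F$, and draw uniform signs on the complement $B$. Consider four conditions on $F$.
\begin{enumerate}
\item $|B|\ge d/2$. As $\mathbb{E}|F|\le L\sqrt d\le d/20$, this fails with probability at most $1/10$.
\item $|\bw_F\cdot\by_F|\le4\nu$. The sum has mean $\bw\cdot\bmu=0$ and variance at most $\nu^2$, so this fails with probability at most $1/16$.
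\item $\sigma_B\ge\nu/10$. This is trivial if $\nu\le10$. Otherwise $\|\bw_B\|^2$ has mean $\nu^2$ and variance at most $\nu^2$, so it fails with probability at most $4/\nu^2\le1/25$.
\item $|\bmu_F\cdot\by_F-L^2|\le L^2/4$. The sum has mean $L^2$ and variance at most $L^2/4$, so this fails with probability at most $1/25$.
\end{enumerate}
All four hold with probability at least $1/2$. Fix such an $F$. The interval $J-\bw_F\cdot\by_F$ lies in $[-70\sigma_B,70\sigma_B]$. By Lemma~\ref{lem:sums}, applied with the vector $\bmu_B/L$ and $\tau=L/4$, the conditional probability that $\bw\cdot\by\in J$ and $|\bmu_B\cdot\by_B|\le L^2/4$ is at least
\[
\bigl(e^{-CM}-CMe^{-L^2/128}\bigr)\,|J|/\sigma_B .
\]
The constants here are those of Lemma~\ref{lem:sums}. Choose $C_2$ so that the second term is at most half of the first.

Let $E$ be the set of points in the support of $\Pr_{\bmu}$ with $\bw\cdot\by\in J$ and $L^2/2\le\bmu\cdot\by\le3L^2/2$. We have shown that $\Pr_{\bmu}(E)\ge e^{-CM}|J|/(4\sigma)$. On $E$,
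\[
\Pr\nolimits_{\bmu}(\by)=2^{-d}\prod_j(1+\mu_jy_j)\le2^{-d}e^{3L^2/2}.
\]
So the uniform probability of $E$ is at least $e^{-CM}|J|/\sigma$. Every $\by\in E$ has $y_j=\operatorname{sign}\zeta_j$ on the clipped coordinates. Hence
\[
\bzeta\cdot\by=\bmu\cdot\by+\|\bzeta-\bmu\|_1\ge\|\bmu\|+\|\bzeta-\bmu\|\ge\|\bzeta\| ,
\]
where we used $L^2/2\ge L$. This proves \eqref{eq:joint}.

\emph{Conclusion.} By the Cauchy--Schwarz inequality, $\|\bw\|^2\le\nu^2+L\|\bw\|$. So $\|\bw\|\le\nu+L$ and $\|\ba\|\le2L\nu$. Put $s=r\|\ba\|/(2L)$. Then $s\le\nu$, and $s\ge\eta$ by \eqref{eq:norm} and $r\ge\sqrt\eta$. Thus \eqref{eq:joint} applies to $[\theta-s,\theta)$ and to $(\theta,\theta+s]$, and by \eqref{eq:norm} its right-hand side is at least $re^{-CM}$.

With $\alpha=\beta\|\ba\|/\lambda$, we have $\bv-\alpha\bar\ba=(\bzeta/\lambda,u_0')$ for some $u_0'$. This vector has norm $\sqrt{1+\alpha^2}$, because $\bv\perp\bar\ba$. Suppose that $u_0'\le0$. On the event in \eqref{eq:joint} with $J=[\theta-s,\theta)$, we have $-r/20\le\bar\ba\cdot\ty<0$ and
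\[
\bv\cdot\ty\ge\|\bzeta/\lambda\|+|u_0'|-|\alpha|/20\ge\sqrt{1+\alpha^2}-|\alpha|/20\ge19/20 .
\]
Therefore $(\bar\ba+r\bv)\cdot\ty>0>\bar\ba\cdot\ty$. If $u_0'>0$, use $J=(\theta,\theta+s]$ and $\bzeta\cdot\by\le-\|\bzeta\|$, which reverses both signs.

It remains to remove the uniqueness assumption. The vectors $\bu$ with a unique maximizer form a dense set that is invariant under positive scaling and under adding multiples of $\bw$. So there is a unit vector $\bv'\perp\ba$ that satisfies the assumption and has $\|\bv-\bv'\|_1\le1/4$. On the event constructed for $\bv'$, the value $\bv\cdot\ty$ has the required sign and absolute value at least $7/10$, which suffices. \qed
\end{proof}

Proposition~\ref{prop:version} states that band sampling shrinks the whole version space.

\begin{proof}[Proposition~\ref{prop:version}]
\emph{The groups.} Suppose that the constraint is $k$-balanced. Then $k\le b^*<W$. In direct mode, the accepted prefix weighs more than $b-1$ and its complement more than $b$, so $W>2b^*-1$. In complemented mode $W\le2b$, so $W\ge2b^*$. Each of the two arcs of a group has weight in $[b^*-1,b^*]$, unless the group contains all items. In either case $2b^*-2\le w(G)\le2b^*$. Thus $\theta\in[0,2]$ in \eqref{eq:hom}, and $d=|G|\ge2k-2\ge k$.

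For $d\ge k$, the value $\delta=1/\max(\phi,\sqrt d)$ satisfies \eqref{eq:params}, and $M\le1+\phi^2/k$. There are at most $n^2$ arcs of the cycle. By Lemma~\ref{lem:regular}, every arc with at least $k$ items is regular for its value of $\delta$, except with probability $n^2e^{-k}$. Every group is such an arc. We fix regular weights from now on. For $C_*$ large, $\kappa\ge\kappa_0$, and we may assume $\kappa_0\ge100$.

\emph{One group.} Call a vector \emph{$r$-close} if it equals $\lambda(\bar\ba+\bv)$ with $\lambda\ge0$, $\bv\perp\ba$ and $\|\bv\|\le r$. We show by induction that after round $s$, every vector of $K_G$ is $r$-close for $r=2^{-s}$, with failure probability at most $e^{-d}$ per round. The assumption on $k$ ensures that $2^{-R}\ge\sqrt\eta$.

For a unit vector $\bv\perp\ba$, let
\[
D_{\bv}=\{\by\mid(\bar\ba\cdot\ty)\,((\bar\ba+r\bv)\cdot\ty)<0\}.
\]
We claim that $\Pr(D_{\bv}\mid Y)\ge c/\kappa^3$ for every $\bv$. For $s=0$, this follows from Lemma~\ref{lem:wedge}(ii). For $s\ge1$, the induction hypothesis gives $\hat\ba=\lambda(\bar\ba+\rho\hat\bv)$, where $\hat\bv\perp\ba$ is a unit vector, $0\le\rho\le2r\le1$ and $1/2\le\lambda\le1$. A point with $|\bar\ba\cdot\ty|\le r$ and $|\hat\bv\cdot\ty|\le(\kappa-1)/2$ belongs to $Y$. So Lemma~\ref{lem:wedge} gives
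\[
\Pr(D_{\bv}\cap Y)\ge r/\kappa_0-\kappa_0re^{-(\kappa-1)^2/128}\ge r/(2\kappa).
\]
A point of $Y$ with $h\le|\hat\bv\cdot\ty|<h+1$ has $|\bar\ba\cdot\ty|\le2r(\kappa+h+1)$. Hence
\[
\Pr(Y)\le\sum_{h\ge0}2\kappa_0r(\kappa+h+1)e^{-h^2/32}\le C\kappa^2r ,
\]
and the claim follows.

The sets $D_{\bv}$ are preimages of homogeneous halfspaces under the map $\by\mapsto(\bar\ba\cdot\ty)\ty$, so their VC dimension is at most $d+1$. By the $\varepsilon$-net theorem, the $\lceil\kappa^4d\rceil$ labeled points meet all of them, except with probability $e^{-d}$. Then $K_G$ contains no vector $\bar\ba+r\bv$, and it does not contain $-\bar\ba$.

Now write a vector of $K_G$ as $\alpha\bar\ba+\beta\bv$, with $\beta\ge0$ and $\bv\perp\ba$ a unit vector. If $\beta=0$, then $\alpha\ge0$. If $\beta>0$ and $\alpha\le\beta/r$, then adding $(\beta/r-\alpha)\bar\ba\in K_G$ gives a positive multiple of $\bar\ba+r\bv$, which is impossible. So the vector is $r$-close, and the induction is complete.

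There are at most $n$ groups. The total failure probability is thus at most $(n^2+n(R+1))e^{-k}\le e^{-k/2}$.

\emph{The version space.} Let $r=2^{-R}$, and let $\bom$ be in the version space. Put $\beta=1$ in direct mode and $\beta=\bom\cdot\one-1$ in complemented mode. Sets labeled light have $\omega(A)\le\beta$, and the other labeled sets have $\omega(A)\ge\beta$. Hence $(\bom_G,2\beta-\omega(G))\in K_G$ for every group $G$. We can therefore write
\[
(\bom_G,\,2\beta-\omega(G))=\lambda_G(\ba+\boldsymbol f),\qquad\lambda_G\ge0,\quad\|\boldsymbol f\|_1\le\sqrt{d+1}\,r\|\ba\|\le3nr\le1 .
\]
Summing the coordinates gives $2\beta=\lambda_G(2b^*+\one\cdot\boldsymbol f)$, so $\beta\ge0$. If $\beta=0$, then all $\lambda_G$ vanish, so $\bom=\boldsymbol0$ and $\beta=\pm1$, a contradiction. Thus $\lambda=b^*/\beta$ is positive, and
\[
\lambda\bom_G=\frac{\bw_G+\boldsymbol f_G}{1+\one\cdot\boldsymbol f/(2b^*)} .
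\]
Since $w(G)\le2b^*$, we get $\|\lambda\bom_G-\bw_G\|_1\le4\|\boldsymbol f\|_1\le12nr$. Summing over the groups gives $\|\lambda\bom-\bw\|_1\le12n^2r\le\Delta$. Finally, $\lambda(\bom\cdot\bchi-1)-(\bw\cdot\bchi-b)$ equals $(\lambda\bom-\bw)\cdot\bchi$ in direct mode and $(\lambda\bom-\bw)\cdot(\bchi-\one)$ in complemented mode. \qed
\end{proof}

Theorem~\ref{thm:upper} combines Proposition~\ref{prop:version} with the stability argument of \cite{winners,pareto}, which we include for completeness.

\begin{proof}[Theorem~\ref{thm:upper}]
Each oracle is called $O(n\kappa^4R)$ times. Since $\phi\le n$, we have $R=O(\ln(mn/p))$, which gives the stated count. We may assume that all $b_i\ge k$, as otherwise the instance is never $k$-balanced.

Order $X$ by decreasing objective value, breaking ties lexicographically. Let $\bx^\circ$ be the first point with $\bw_i\cdot\bx_i\le b_i+\Delta$ for all $i$, if there is one. We claim that, for each $i$,
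\begin{equation}
\label{eq:isolation}
\Pr\bigl(\bx^\circ\text{ exists and }\bw_i\cdot\bx^\circ_i>b_i-\Delta\bigr)\le2n\phi\Delta .
\end{equation}
Fix the weights of the other constraints, and delete the points that violate their relaxed versions. Call $\bw_i\cdot\bx_i$ the \emph{load} of $\bx$. For each $j$, let $\bx^{(j)}$ be the first remaining point with $x_{ij}=0$ and load at most $b_i-\Delta$. Let $\Lambda_j$ be the least load of a point that has $x_{ij}=1$ and precedes $\bx^{(j)}$. Here every point precedes a nonexistent point, and $\min\emptyset=\infty$. The point $\bx^{(j)}$ does not depend on $w_{ij}$, so neither does $\Lambda_j-w_{ij}$. Thus $\Lambda_j\in(b_i-\Delta,b_i+\Delta]$ with probability at most $2\phi\Delta$.

Suppose that the event in \eqref{eq:isolation} occurs. Let $\bx'$ be the first point with load at most $b_i-\Delta$. Since $\bx^\circ$ precedes $\bx'$, a point $\bx''$ of least load among those preceding $\bx'$ has load in $(b_i-\Delta,b_i+\Delta]$. Choose $j$ with $x''_{ij}=1$ and, if $\bx'$ exists, $x'_{ij}=0$. This is possible because the weights are non-negative. Then $\bx^{(j)}=\bx'$, or neither exists, and $\Lambda_j$ is the load of $\bx''$. A union bound over $j$ proves \eqref{eq:isolation}.

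Except with probability $2mn\phi\Delta+me^{-k/2}\le p$, none of the events in \eqref{eq:isolation} occurs and the conclusion of Proposition~\ref{prop:version} holds for every $i$. If the instance is $k$-balanced, then for all $\bom\in V_i$ and all $\bchi$,
\[
\bw_i\cdot\bchi\le b_i-\Delta\ \Longrightarrow\ \bom\cdot\bchi\le1\ \Longrightarrow\ \bw_i\cdot\bchi\le b_i+\Delta .
\]
If $\bx^\circ$ does not exist, then $\UB=-\infty=\LB$. Otherwise the second implication gives $\UB\le z(\bx^\circ)$, and the two together give $\hat\bx=\bx^\circ$. All oracles accept this point, so $\LB=\UB$. \qed
\end{proof}

Theorem~\ref{thm:exp} uses weights for which the oracle almost always behaves like a cardinality constraint, although a larger feasible set exists.

\begin{proof}[Theorem~\ref{thm:exp}]
Put $b=k$, $q=\lfloor2k-1/2\rfloor$ and $\mu=k/(q+1/2)\in[1/2,3/5]$. Draw each weight uniformly from the interval of length $1/\phi$ centered at $\mu$. All weights lie in $[0.4,0.7]$, so $W\ge2k$ and the instance is $k$-balanced. Note that $k\le q+1\le3k$ and $2(q+1)\le n$.

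Call a set \emph{exceptional} if it is infeasible and has at most $q$ items, or feasible and has more than $q$ items. Sets of $q$ and $q+1$ items have expected weights $k-\mu/2$ and $k+\mu/2$. By monotonicity and Hoeffding's inequality, a fixed set is exceptional with probability at most
\[
\exp\bigl(-2(\mu/2)^2\phi^2/(q+1)\bigr)\le e^{-\phi^2/(24k)} .
\]
Fix the random bits of the algorithm, and run it against the oracle that accepts exactly the sets of at most $q$ items. This determines at most $Q$ queries and one output, independently of the weights. If none of these sets is exceptional, the true run is the same, and its output is infeasible or has value at most $q$.

Now form $q+1$ disjoint pairs of items and take the lighter item of each. Its expected weight is $\mu-1/(6\phi)$. The expected total is
\[
k+\frac\mu2-\frac{q+1}{6\phi}\le k-\frac{q+1}{12\phi},
\]
because $q+1\ge6\phi$. By Hoeffding's inequality, the total exceeds $k$ with probability at most $e^{-(q+1)/72}\le e^{-k/72}$. Outside this event, the optimum is at least $q+1$. \qed
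\end{proof}

For Theorem~\ref{thm:nlogn}, we choose the objective so that a certificate must determine the feasible set up to a polynomial factor in size. We then show that one sequence of answers can do this only for a very small set of weight vectors.

\begin{proof}[Theorem~\ref{thm:nlogn}]
Write $\bw=\bw_1$, $b=n/8$ and $F(\bw)=\{\bchi\in\{0,1\}^n\mid\bw\cdot\bchi\le b\}$.

\emph{The instance.} Give each $\bchi$ an independent level $h(\bchi)\in\{0,\dots,n\}$ with $\Pr(h(\bchi)\ge t)=2^{-t}$ for $t=0,\dots,n$. Let $X$ consist of the pairs formed by $\bchi$ and the binary expansion of $h(\bchi)$, padded with zeros. The objective is the number encoded by the second block, which is a linear function. The second block has $O(\log n)$ ones, so it always satisfies its constraint. The optimal value is $h^*(\bw)=\max_{\bchi\in F(\bw)}h(\bchi)$.

For a set $T$ of at most $n^2$ labeled points, let $U(T)$ be the union of $F(\bw')$ over all $\bw'\in[0,1]^n$ consistent with $T$. There are at most $2^{2n^3}$ such sets $T$. A fixed set of at least $n^42^t$ points contains no point of level at least $t$ with probability at most $e^{-n^4}$. So, with probability $1-o(1)$, the levels satisfy:
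\begin{enumerate}
\item[(a)] for all $T$ and all $t\in\{0,\dots,n\}$, if $|U(T)|\ge n^42^t$, then $U(T)$ contains a point of level at least $t$.
\end{enumerate}
For fixed $\bw$, a union bound shows that $2^{h^*(\bw)}>n|F(\bw)|$ with probability at most $1/n$. By Markov's inequality, we can fix levels that satisfy (a) and also:
\begin{enumerate}
\item[(b)] $2^{h^*(\bw)}\le n|F(\bw)|$ for all $\bw$ outside a set of volume $3/n$.
\end{enumerate}

Suppose that the answers $T$ of the first oracle are part of a certificate. Then no point of $U=U(T)$ has level above $h^*(\bw)$. By (a), $|U|\le2n^42^{h^*(\bw)}$; this is trivial if $h^*(\bw)=n$. Also $\sum_jw_j\ge n/3$ with probability $1-o(1)$. So, outside a set of weights of volume $o(1)$, certification implies
\begin{equation}
\label{eq:cell}
F(\bw)\subseteq U,\qquad|F(\bw)|\ge|U|/(2n^5),\qquad\textstyle\sum_jw_j\ge n/3 .
\end{equation}
We show below that, for any fixed non-empty $U$, the vectors satisfying \eqref{eq:cell} have volume at most $(Cn^{-1/4})^n$. For fixed random bits and fixed $\bw_2$, an algorithm making $Q\le n^2$ calls to the first oracle produces at most $2^Q$ sets $T$. It therefore certifies with probability at most $o(1)+2^Q(Cn^{-1/4})^n$, which proves the theorem.

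\emph{The volume bound.} Let $\bw$ satisfy \eqref{eq:cell}. The decreasing function $\lambda\mapsto\sum_jw_j/(1+e^{\lambda w_j})$ is at least $n/6$ at zero, has slope at most $n/4$ in absolute value, and is at most $n/(e\lambda)$. Hence it equals $b$ at some $\lambda=\lambda(\bw)\in[1/6,3]$. Define
\[
\Psi(\bv)=\sum_j\ln(1+e^{-v_j}),\qquad H(\bw)=\lambda b+\Psi(\lambda\bw).
\]
Under the product law that gives $\bchi$ probability $e^{-\lambda\bw\cdot\bchi-\Psi(\lambda\bw)}$, the load $\bw\cdot\bchi$ has mean $b$ and variance between $cn$ and $n/4$. By the Berry--Esseen theorem, it lies in $[b-\sqrt n,b]$ with probability at least $c$. Each point in this event has probability at most $e^{3\sqrt n-H(\bw)}$. Therefore
\[
e^{H(\bw)}\le Ce^{3\sqrt n}|F(\bw)|\le Ce^{3\sqrt n}|U| .
\]

Let $\bw'$ also satisfy \eqref{eq:cell}, with $\lambda'=\lambda(\bw')$, and put $\bv=\lambda\bw$ and $\bv'=\lambda'\bw'$. Every point of $F(\bw)\cap F(\bw')$ has $(\bv+\bv')\cdot\bchi\le(\lambda+\lambda')b$. The function $\Psi$ is strongly convex on $[0,3]^n$ with an absolute constant. Hence
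\begin{align*}
|F(\bw)\cap F(\bw')|&\le\exp\Bigl(\frac{\lambda+\lambda'}2\,b+\Psi\Bigl(\frac{\bv+\bv'}2\Bigr)\Bigr)\\
&\le\exp\Bigl(\frac{H(\bw)+H(\bw')}2-c\|\bv-\bv'\|^2\Bigr)\le C|U|\,e^{3\sqrt n-c\|\bv-\bv'\|^2}.
\end{align*}
This is at most $e^{-\sqrt n}|U|$ when $\|\bv-\bv'\|\ge\rho:=Cn^{1/4}$, for a large enough $C$. If $4n^5$ vectors satisfying \eqref{eq:cell} were pairwise separated in this way, the union of their feasible sets would have at least $2|U|-16n^{10}e^{-\sqrt n}|U|>|U|$ points, which is impossible.

The vectors $\lambda(\bw)\bw$ are therefore covered by $4n^5$ balls of radius $\rho$ with centers in $[0,3]^n$. Rounding $1/\lambda\in[1/3,6]$ to a multiple of $1/n$, we cover the vectors $\bw$ by $O(n^6)$ balls of radius $7\rho$. Each has volume at most $(2\pi e/n)^{n/2}(7\rho)^n$, and the bound follows. \qed
\end{proof}

Corollary~\ref{cor:threshold} collects the three theorems.

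\begin{proof}[Corollary~\ref{cor:threshold}]
In (i), and in the ``if'' direction of (ii), we have $\phi+\log n=o(k)$. The upper bounds thus follow from Theorem~\ref{thm:upper} with $p=1/3$. The instance of Theorem~\ref{thm:nlogn} is feasible, is $\phi$-smooth for every $\phi\ge1$, and is $(n/8)$-balanced with probability $1-o(1)$. This gives the lower bound in (i).

For the remaining direction of (ii), suppose that $\phi^2/(k\log n)\to\infty$ along a subsequence. The same holds for $\phi'=\min(\phi,k/6)$, because $k/\log n\to\infty$. Every $\phi'$-smooth instance is $\phi$-smooth. Theorem~\ref{thm:exp} then gives $Q^*+1\ge\frac12e^{\phi'^2/(24k)}$ for large $n$ in the subsequence, which is superpolynomial. \qed
\end{proof}

\end{document}
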